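# Grammatical Complexity and Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long the complexity of a fixed finite-state grammar can keep changing when its language is presented in order of length. It can change on the scale of every iterated logarithm. For each $k$, two finite automata of size polynomial in $k$ have path counts whose ratio on a random string of length $n$ is the $k$-fold logarithm of $n$, up to an error bounded in probability. It follows that the convergence conjecture of Feldman, Gips, Horning and Reder holds for all finite-state grammars of a language exactly when the language has polynomial growth. Otherwise it fails even after averaging. We then construct a finite-state language whose best grammar never settles, and languages whose best grammar settles only at a non-elementary length.

## 1. Preliminaries

### 1a. Introduction

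In [Feldman et al. 69] a grammar is judged by its size and by its normalized complexity $\eta$, the number of bits per symbol needed to specify derivations of the sample. A string with several derivations is charged their mean cost. The authors show that $\eta$ can fail to converge when strings arrive in a badly chosen order, and their Theorem 3c4, on learning the best grammar, takes convergence as a hypothesis. They conjecture that listing the strings by length secures it.

Read literally, the conjecture fails for a dull reason: a grammar may charge one price for even lengths and another for odd. The same report meets this difficulty with the density of a language and removes it by Cesàro averaging. Our question concerns what remains when periodicity is discounted.

> On what time scales can the complexity of one finite-state grammar keep changing, and how long can the best grammar take to emerge?

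Write $\log^{(k)}$ for the $k$-fold binary logarithm. For every finite-state language of exponential growth and every $k$, we find a grammar whose complexity converges at rate $1/\log^{(k)}n$. Other grammars for the same language approximate any continuous periodic function of $\log n,\dots,\log^{(k)}n$ with values in $[0,1]$, up to an additive constant (Theorem 2c2). These effects also occur among the best grammars of a language, where the delay can be a tower of exponentials (Theorem 3c1).

Earlier work on path counts treats different quantities. If all derivations of all strings of one length are pooled, rational generating functions apply [Bertoni et al. 03]. Here the mean is taken separately for each string. Nondeterministic automata on random strings, with the optimal path in place of the mean, are studied in [Michaliszyn and Otop 18]. Ratios of path weights are studied in the worst case in [Chistikov et al. 22], and their exponential growth rates on random strings in [Darwin and Kiefer 22].

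The closest precedents for our effect are the oscillations in $\log n$ of the longest run of heads [Gordon et al. 86] and of St. Petersburg sums [Martin-Löf 85]. They supply the idea for $k=1$. We know of no earlier construction reaching all iterated logarithms, or of a non-elementary delay for this inference problem.

### 1b. Definitions, Notation

Logarithms have base 2. The length of a string $y$ is $\ell(y)$, and $L_{\le n}$ is the set of strings of $L$ of length at most $n$.

A *finite-state grammar* $G$ has start variable $X$ and productions of the forms $Z\to a$ and $Z\to aZ'$. Every variable and production must occur in some derivation. The *cost* of a production is the logarithm of the number of productions with its left side, and costs add along a derivation.

**Def 1b1** [Feldman et al. 69] For $y\in L(G)$, let $\mu(y,G)$ be the mean cost of the derivations of $y$. For finite $S\subseteq L(G)$ put
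$$\eta(y,G)=\frac{\mu(y,G)}{\ell(y)},\qquad \eta(S,G)=\frac{\sum_{y\in S}\mu(y,G)}{\sum_{y\in S}\ell(y)}.$$

An *initial sample of order $n$* is a set $S$ with $L_{\le n-1}\subseteq S\subseteq L_{\le n}$. These are the samples that arise when $L$ is listed by length. Asymptotic statements about them are uniform in $S$.

**Def 1b2** A *series* is a function on strings computed by a finite automaton with nonnegative rational weights. Its value is the sum, over paths with the given label, of the product of the initial, transition and final weights. A *fraction* is a function $f_1/(f_0+f_1)$, where $f_0,f_1$ are series and $f_0+f_1>0$ everywhere.

The usual constructions show that series are closed under sums, pointwise products and composition with deterministic finite transducers. They include $\ell$ and the characteristic functions of finite-state languages.

An automaton with $s$ states and integer weights at most $M$ can be replaced by an unweighted one, with at most $sM^2$ states, whose accepting paths are counted by the same series. First take $M$ copies, making a state final in the $i$-th copy when its final weight is at least $i$. Then split each state into $M$ clones. A transition of weight $j$ leads from every clone of its source to the first $j$ clones of its target. An initial weight $j$ makes the first $j$ clones initial.

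To handle short strings we use $h(x)=\log(x+2)$ and its iterates $h_j$. On $[0,\infty)$ the function $h$ is increasing and 1-Lipschitz, and
$$h_j(x+u)\le h_j(x)+\log(1+u)\qquad(j\ge1,\ u\ge0).\tag{1}$$
Also $h_j(n)-\log^{(j)}n\to0$.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. Since $h(2^x+2)\le x+2$ for $x\ge1$,
$$h_k(n)\le3\quad\text{for } n\le\mathrm{tow}(k).\tag{2}$$

## 2. Normalized Complexity

### 2a. Counting Paths on a Random String

Consider a string with $k$ binary tracks. Its longest run of zeros on track 1 has length about $\log n$. Inside that run, the longest run of zeros on track 2 has length about $\log\log n$, and so on. A finite automaton cannot find these runs. It can, however, guess nested runs and weight the guesses so that nearly longest ones dominate.

**Def 2a1** A *chain* in a $k$-track string of length $n$ is a choice of integers
$$0\le s_1\le\dots\le s_k\le s'_k\le\dots\le s'_1\le n$$
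such that track $j$ is zero throughout $I_j=(s_j,s'_j]$ for each $j$. Given integers $\Lambda\ge\lambda_1>\dots>\lambda_k\ge3$, its *weight* is $\prod_j\lambda_j^{|I_j|}$. Let $W$ be the total weight of all chains and $W^*$ the largest weight of one chain. Put
$$z(n)=\prod_j\lambda_j^{h_j(n)}.$$

Empty intervals are allowed, so $W\ge1$. The weights decrease inward so that rare inner runs cannot control the choice of the outer ones. The next proof expresses this through fractional moments, a standard tool for random partition functions [Derrida et al. 09].

**Lemma 2a2** There is an absolute constant $K$ such that, for all $n\ge0$ and $t\ge1$, a uniformly random $k$-track string of length $n$ satisfies
$$2^{-K\Lambda^5t}z(n)\le W^*\le W\le2^{K\Lambda^5t}z(n)$$
with probability at least $1-2^{-t}$.

**Proof** *Lower bound.* The expected waiting time for $i$ consecutive zeros in fair bits is $2^{i+1}-2$. By Markov's inequality, the longest run of zeros among $m$ bits is shorter than $h(m)-D$ with probability at most $8\cdot2^{-D}$.

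Take $D=t+4+\log k$. Starting with $I_0=(0,n]$, let $I_j$ be the first longest run of zeros on track $j$ inside $I_{j-1}$. The tracks are independent, so with probability at least $1-2^{-t-1}$ we have $|I_j|\ge h(|I_{j-1}|)-D$ for every $j$. The Lipschitz property then gives $|I_j|\ge h_j(n)-jD$. Hence $W^*\ge\Lambda^{-k^2D}z(n)$, which suffices because $k\le\Lambda$.

*Upper bound.* Let $W_j(m)$ be the total weight for a random string of length $m$ when only tracks $j,\dots,k$ and their weights are used. Put $W_{k+1}=z_{k+1}=1$ and
$$z_j(x)=\lambda_j^{h(x)}z_{j+1}(h(x)).$$
Thus $W=W_1(n)$ and $z=z_1$. Each $z_j$ is nondecreasing, and (1) gives
$$z_j(x+u)\le(1+u)^{\Lambda^2}z_j(x).\tag{3}$$

Set $\lambda_{k+1}=2$ and $\beta_j=1/\log(\lambda_j+\tfrac12)$. Then $1/\Lambda\le\beta_1<\dots<\beta_{k+1}<1$. With $\theta=\exp(-1/(3\Lambda^2))$ we have
$$\frac{\lambda_j^{\beta_j}}2=\Big(\frac{\lambda_j}{\lambda_j+\frac12}\Big)^{\beta_j}\le\theta,\qquad
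\frac2{\lambda_j^{\beta_{j+1}}}=\Big(\frac{\lambda_{j+1}+\frac12}{\lambda_j}\Big)^{\beta_{j+1}}\le\theta.\tag{4}$$
Let $\Gamma=\sum_{i\ge0}\theta^i(i+2)^{\Lambda^2}$, so that $\log\Gamma=O(\Lambda^3)$. We show by downward induction on $j$ that, for all $m$,
$$\mathbb E\,W_j(m)^{\beta_j}\le(K_jz_j(m))^{\beta_j},\qquad K_j=(2\Gamma)^{\Lambda(k+1-j)}.\tag{5}$$

The case $j=k+1$ is trivial. For the step, put $x=h(m)$. The expected number of zero intervals of length $i$ on track $j$ is at most $2^{x-i}$. Let $V_J$ be the part of $W_j(m)$ with $|I_j|\in J$. For $0<\beta\le\beta_{j+1}$, subadditivity of $u\mapsto u^\beta$, independence of the tracks, Jensen's inequality and the inductive hypothesis give
$$\mathbb E\,V_J^\beta\le\sum_{i\in J}2^{x-i}\big(\lambda_j^iK_{j+1}z_{j+1}(i)\big)^\beta.$$
Write $A=K_{j+1}z_j(m)$. We use different exponents for short and long intervals. By monotonicity, (3) and (4),
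$$\mathbb E\,V_{[0,x]}^{\beta_{j+1}}\le A^{\beta_{j+1}}\sum_{i\le x}\theta^{x-i}\le\Gamma A^{\beta_{j+1}},$$
$$\mathbb E\,V_{(x,\infty)}^{\beta_j}\le A^{\beta_j}\sum_{i>x}\theta^{i-x}(1+i-x)^{\Lambda^2}\le\Gamma A^{\beta_j}.$$
Apply Jensen's inequality to the first bound and add the second. This gives $\mathbb E\,W_j(m)^{\beta_j}\le2\Gamma A^{\beta_j}$, which proves (5).

By Markov's inequality, $W>2^{\Lambda(t+1)}K_1z(n)$ with probability at most $2^{-t-1}$. Since $\log K_1=O(\Lambda^5)$, the lemma follows. ∎

**Theorem 2a3** For every $k\ge1$ there are unweighted automata over $\{0,1\}$, with $k^{O(1)}$ states, whose path counts $f\ge1$ and $g$ have the following property. For all $n\ge0$ and $t\ge1$, a uniformly random $y\in\{0,1\}^n$ satisfies
$$\Pr\Big(\Big|\frac{g(y)}{f(y)}-h_k(n)\Big|>K'k^5t\Big)\le2^{-t},$$
where $K'$ is an absolute constant.

**Proof** Read $y$ in groups of $k$ bits, ignoring an incomplete last group. This gives a $k$-track string of length $m=\lfloor n/k\rfloor$. Take $\lambda_j=k+5-j$ for $j<k$, and $\lambda_k=4$. Let $f=W$, and let $g$ be the sum over chains of the weight times $|I_k|$.

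To compute $f$, give each group a *phase*: the number of the $2k$ endpoints that precede it. Choices of endpoints correspond bijectively to nondecreasing sequences of phases in $\{0,\dots,2k\}$. A group of phase $q$ lies in $I_j$ exactly when $j\le\min(q,2k-q)$. In that case its $j$-th bit must be zero and contributes weight $\lambda_j$. All other bits contribute weight 1. An automaton that guesses the phases needs $O(k^2)$ states and weights at most $k+4$. For $g$ it also marks one group of phase $k$. Remove the weights as in Section 1b.

Now $g/f$ is the weighted mean of $|I_k|$. Let $W^{(\lambda)}$ be the total weight when $\lambda_k$ is replaced by $\lambda\in\{3,4,5\}$. Apply Lemma 2a2 to all three, with $t+2$ in place of $t$. With probability at least $1-2^{-t}$,
$$(\lambda/4)^{g/f}\le\frac{W^{(\lambda)}}{W^{(4)}}\le2^{O(k^5t)}(\lambda/4)^{h_k(m)},$$
where the first inequality is Jensen's. The choices $\lambda=5$ and $\lambda=3$ bound $g/f-h_k(m)$ from above and below. Finally, $0\le h_k(n)-h_k(m)\le h(n)-h(m)\le\log k$. ∎

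### 2b. From Fractions to Grammars

Two lemmas carry this result to the grammars of a given language. The first shows that any fraction can be made the complexity per symbol.

**Lemma 2b1** Let $L$ be an infinite finite-state language and $r$ a fraction. There are a finite-state grammar $G$ for $L$ and a constant $c$ such that
$$\eta(y,G)=c+r(y)+O(1/\ell(y))\qquad(y\in L).$$

**Proof** Multiply $f_0,f_1$ by the characteristic function of $L$. Multiply all weights in both automata by a common denominator, which leaves $r$ unchanged on $L$. Then pass to unweighted automata $\mathcal A_0,\mathcal A_1$. By taking one copy for each initial state, we may assume that no state is reachable from two initial states. Let $s$ bound the number of states.

Keep a variable $Z_q$ for each state $q$ that is reachable in at least one step and has an accepting continuation of length at least 3. Such a state has an accepting continuation with length in $[3,s+2]$. Transitions from initial states to kept states give the productions of $X$. Transitions between kept states give productions $Z_p\to aZ_q$.

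Fix a large integer $\alpha$. For each accepting path from a kept state $q$, with label $a_1\cdots a_d$ and $3\le d\le s+2$, attach the following *tail* on new variables. Partition $\{1,\dots,2\alpha\}$ into nonempty blocks. Add $Z_q\to a_1Y_i$ for each block $i$, and $Y_i\to a_2Y'_j$ for each $j$ in that block. Let each $Y'_j$ derive $a_3\cdots a_d$ in exactly one way.

A tail has $2\alpha$ derivations whatever the partition, while the number of productions it adds at $Z_q$ can be anything from 1 to $2\alpha$. Choose the partitions so that every $Z_q$ from $\mathcal A_i$ has exactly $2^i\alpha$ productions. Finally, add a private derivation from $X$ for each string in $L_{\le s+2}$.

If $\ell(y)>s+2$, each accepting path for $y$ gives exactly $2\alpha s$ derivations. Those from $\mathcal A_i$ cost $\ell(y)(\log\alpha+i)+O(1)$. Taking the mean proves the lemma with $c=\log\alpha$. ∎

The second lemma extracts fair bits by the pairing idea of [von Neumann 51]. We use the standard fact that a finite-state language either has polynomial growth or has $|L_{\le n}|=2^{Cn+o(n)}$ for some $C>0$.

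**Lemma 2b2** Let $L\subseteq T^+$ be finite-state of exponential growth, and let $y$ be uniform in $L_{\le n}$. There are a deterministic finite transducer $\tau:T^*\to\{0,1\}^*$ and constants $\epsilon_0,K_0>0$ such that:

a) Given its length, $\tau(y)$ is uniformly distributed.

b) Except with exponentially small probability, $\epsilon_0n\le\ell(\tau(y))\le n$. For each fixed $\delta>0$, the same holds for $\ell(y)\ge(1-\delta)n$.

c) For every initial sample $S$ of large order $n$, every grammar $G$ for $L$ and every real $x$,
$$|\eta(S,G)-x|\le K_0\,\mathbb E\,|\eta(y,G)-x|.$$

**Proof** Take a complete deterministic automaton for $L$ with $s$ states, and choose $B$ with $\log(2s)/B<C/3$. For each ordered pair of states, arrange in pairs the strings of length $B$ leading from the first state to the second, leaving at most one over. Label the members of each pair 0 and 1. The transducer cuts its input into pieces of length $B$ and outputs the labels of the paired pieces.

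Exchanging a piece with its partner preserves length, membership in $L$ and the states between pieces. It flips exactly one output bit. This proves (a).

A string is determined by its length, the states between pieces, the positions and contents of its paired pieces, and its incomplete last piece. So at most
$$n\,(2s)^{n/B}|T|^{B(\epsilon_0n+1)}$$
strings produce fewer than $\epsilon_0n$ bits. For small $\epsilon_0$ this is $O(2^{2Cn/3})$. Together with $|L_{\le n}|=2^{Cn+o(n)}$, this proves (b).

Deleting a loop within the first $s$ letters shortens a long string of $L$, and this map is boundedly many-to-one. Hence $|L_{\le n}|=O(|L_{\le n-1}|)$. By (b), the total length of $S$ is therefore at least a constant times $n|L_{\le n}|$. Thus $\eta(S,G)$ is an average of the numbers $\eta(y,G)$ with weights $O(1/|L_{\le n}|)$, which proves (c). ∎

### 2c. Convergence and Oscillation

Theorem 2a3 locates $\log^{(k)}n$ only up to a random bounded error. To recover its fractional part, we arrange for the error to be nearly an integer.

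**Lemma 2c1** Let $L$ and $y$ be as in Lemma 2b2. Let $\Phi:\mathbb R^k\to[0,1]$ be continuous, with period 1 in each argument. For every $\epsilon>0$ there is a fraction $r$ such that, for all large $n$,
$$\mathbb E\,\big|r(y)-\Phi(\log n,\dots,\log^{(k)}n)\big|\le\epsilon.$$

**Proof** Put $Q_0=\ell(y)$ and $\log^{(0)}n=n$. For $j\ge1$, let $Q_j$ be the ratio $g/f$ of Theorem 2a3 for depth $j$, evaluated at $\tau(y)$. By Lemma 2b2, $Q_j/\log^{(j)}n\to1$ in probability for every $j\ge0$.

Fix $0<\delta<1$ and $1\le j\le k$, and read $\tau(y)$ as a $j$-track string of length $m$. For an integer $d\ge1$, let $A_d$ be the total weight of its chains with $\lambda_i=4^{d(j+1-i)}$. Let $B_d$ be the total when the last track and interval are omitted and the other weights are kept. For $j=1$ put $B_d=1$. Both are positive series in $y$, by the construction in Theorem 2a3.

The largest terms of $A_1$ and $B_1$ are $4^u$ and $4^v$ for some integers $u,v$. The corresponding values of $z$ have ratio $4^{h_j(m)}$, and $h_j(m)=\log^{(j)}n+O(1)$ with probability tending to 1. Lemma 2a2 therefore gives a constant $D$ such that, for large $n$, with probability at least $1-\delta$,
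$$A_1\le D4^u,\qquad B_1\le D4^v,\qquad|u-v-\log^{(j)}n|\le D.$$
The terms of $A_d$ are the $d$-th powers of those of $A_1$. On this event, then,
$$4^{du}\le A_d\le4^{(d-1)u}A_1\le D4^{du},$$
and likewise for $B_d$. The constant $D$ does not depend on $d$.

Define
$$\rho_j=(1+Q_{j-1})^{2d}\,B_d/A_d,\qquad\xi_j=\frac{\log\rho_j}{2d}.$$
Choose $d$ with $(\log D)/(2d)<\delta/2$. For large $n$, with probability at least $1-2\delta$,
$$\big|\xi_j-\log^{(j)}n+(u-v)\big|\le\delta,\qquad|\xi_j|\le D+1.$$
Thus $\xi_j$ is bounded and is within $\delta$ of $\log^{(j)}n$ modulo 1. We may use the same $D$ and $d$ for all $j\le k$.

Truncate each $\xi_j$ to $[-D-1,D+1]$ and apply $\Phi$. The result is a continuous function, on $[0,1]^k$, of the numbers $\rho_j/(1+\rho_j)$. Approximate it uniformly within $\delta$ by a Bernstein polynomial of degree $N$ in each variable, with rational coefficients $c_{\mathbf i}\in[0,1]$. Each $\rho_j$ is a ratio $g_j/f_j$ of positive series, so the value of this polynomial is
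$$r=\frac{\sum_{\mathbf i}c_{\mathbf i}\prod_j\binom N{i_j}g_j^{i_j}f_j^{N-i_j}}{\prod_j(f_j+g_j)^N}.$$
This is a fraction: the complementary numerator has coefficients $1-c_{\mathbf i}$. Its mean error is at most $(2k+1)\delta$ plus the modulus of continuity of $\Phi$ at $\delta$. Take $\delta$ small. ∎

**Theorem 2c2** Let $L$ be an infinite finite-state language, and let $S$ range over its initial samples of order $n\to\infty$.

a) If $L$ has polynomial growth, $\eta(S,G)$ converges for every finite-state grammar $G$ for $L$.

b) If $L$ has exponential growth, then for every $k\ge1$ there are a finite-state grammar $G$ for $L$ and a constant $c$ with
$$\eta(S,G)=c+\frac{1+o(1)}{\log^{(k)}n}.$$

c) If $L$ has exponential growth, then for all $k,\Phi,\epsilon$ as in Lemma 2c1 there are such $G$ and $c$ with
$$\big|\eta(S,G)-c-\Phi(\log n,\dots,\log^{(k)}n)\big|\le\epsilon$$
for all large $n$.

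**Proof** Part (a) is proved in Appendix A. For (b), apply Lemma 2b1 to the fraction $r=1/(1+Q_k)$. Write $H=\log^{(k)}n$ and take $t=\sqrt H$ in Theorem 2a3. Outside an event of probability $O(2^{-\sqrt H})$ we have $Q_k=H+O(\sqrt H)$. Hence $\mathbb E|r-1/H|=O(H^{-3/2})$. Also $\mathbb E(1/\ell(y))=O(1/n)$, and Lemma 2b2(c) completes the argument.

For (c), argue in the same way with the fraction that Lemma 2c1 supplies for the error $\epsilon/(2K_0)$. ∎

**Example 2c3** Take $k\ge2$. Let $\Phi$ depend only on its last argument, with value 0 on $[0,\frac14]$ and 1 on $[\frac12,\frac34]$. Then $\eta$ stays alternately near $c$ and near $c+1$, on stretches over which $\log^{(k)}n$ increases by $\frac14$.

For $j\le k-2$, such a stretch multiplies $\log^{(j)}n$ by a factor tending to infinity. So the averages of $\eta(L_{\le n},G)$ with weights $\log^{(j)}(n+1)-\log^{(j)}n$ also fail to converge. The case $j=0$ is Cesàro averaging and $j=1$ is logarithmic averaging. No method in this hierarchy repairs the conjecture, and neither does restricting $n$ to a residue class.

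## 3. Grammatical Inference

### 3a. The Model

The grammars of Section 2 are wasteful, and a learner might never choose them. We now force the same behavior on the grammars it does choose.

For a finite-state grammar with $v$ variables, $m$ terminals and $p$ productions, of which $p_2$ have a variable on the right, the intrinsic complexity of [Feldman et al. 69, Section 2b] is
$$\mu(G)=p(\log v+\log m+2)+p_2\log v.$$
Their goodness measure is $\gamma(S,G)=a\,\eta(S,G)+b\,\mu(G)$. We fix any weights $0<a\le b$, for instance $a=b=1$.

**Def 3a1** A finite-state grammar $G$ is *compatible* with $L$ at order $n$ if $L(G)_{\le n}=L_{\le n}$. It is *best* at order $n$ if it minimizes $\gamma(L_{\le n},G)$ among all compatible finite-state grammars. Grammars that differ only in the names of variables are identified.

A best grammar is what their proposed learner selects after seeing every positive and negative example up to length $n$.

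### 3b. A Language with Two Candidates

Let $\mathcal A_0,\mathcal A_1$ be disjoint unweighted automata over $\{0,1\}$ whose path counts define a fraction $r=f_1/(f_0+f_1)$. By clearing denominators as in Lemma 2b1, every fraction over $\{0,1\}$ arises in this way. Add isolated nonfinal states so that both automata have the same number of initial states. Let $Q$ consist of their states and three new ones, $R_0,R_1,U$. Put $N=|Q|$.

The variables will be $X$ and the members of $Q$. The terminals are $0,1,\#,\dashv$, letters $i_q,o_q$ for each $q\in Q$, and three further disjoint sets $B,F,E$. Take $|B|=|F|=100N$. The *core* has these productions:

1. $X\to i_q\,q$ and $q\to o_q$, for every $q\in Q$.
2. $p\to t\,q$ for each automaton transition from $p$ to $q$ on $t$. Also $R_0,R_1,U$ have loops on 0 and 1, and $R_j\to\#\,q$ for each initial state $q$ of $\mathcal A_j$.
3. $X\to tR_0$ and $X\to tR_1$ for $t\in B$, and $q\to t$ for each final state $q$ and $t\in F$.
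4. $X\to i_{R_0}U$, $X\to i_{R_1}U$ and $U\to{\dashv}$.
5. $q\to e\,q$, for every $q\in Q$ and $e\in E$.

Let $|E|$ be two more than the number of productions in groups 1–4. Form $G_j$ by adding the single production $R_j\to{\dashv}$ to the core. Each $G_j$ has fewer than $(N+1)|E|$ productions, and $\mu(G_0)=\mu(G_1)$.

Put $\Sigma=\{0,1\}\cup E$. Both grammars generate all of $(B\cup\{i_{R_0},i_{R_1}\})\Sigma^*{\dashv}$, and the added productions are used for no other strings. Hence $G_0$ and $G_1$ generate the same language $L$.

The letters $i_q,o_q$ provide a fooling set in the sense of [Birget 92]. The letters of $E$ will let us force the productions as well as the variables.

**Lemma 3b1** At every order $n\ge5$, each best grammar for $L$ is $G_0$ or $G_1$.

**Proof** Write $p\preceq q$ if $p=q$, or if $p\in\{R_0,R_1\}$ and $q=U$. This is a partial order. For $x\in E^*$, the string $i_pxo_q$ is in $L$ exactly when $p\preceq q$.

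Let $H$ be compatible. All strings tested below have length at most 5. A derivation of $i_qo_q$ passes through a variable other than $X$, since $o_q\notin L$. If $p$ and $q$ shared this variable, we would have $p\preceq q\preceq p$. So $H$ has at least $N+1$ variables.

Suppose first that some $e\in E$ occurs in at most $N$ productions of the form $Y\to eY'$. We show that $H$ contains $G_0$ or $G_1$.

For each $q$, fix a derivation of $i_qeo_q$:
$$X\to i_qY_q,\qquad Y_q\to eY'_q,\qquad Y'_q\to o_q.$$
By antisymmetry the $N$ middle productions are distinct, so they are all the productions of that form. A derivation of $i_qeeo_q$ uses two of them, indexed by $p$ and $p'$, say. Splicing it with the fixed derivations gives $q\preceq p\preceq p'\preceq q$. Therefore $Y'_q=Y_q$. These variables are distinct and differ from $X$.

Thus a derivation of any test string $uev$, with $u,v$ nonempty, reads the displayed $e$ on the loop at some $Y_p$. For that $p$, both $uo_p$ and $i_pv$ are in $L$.

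For $t\in B$, the string $teo_{R_j}$ now forces $X\to tY_{R_j}$. Since $to_U\notin L$, the production $Y_{R_j}\to o_U$ is absent. It follows that $Y_p\to o_q$ is present only when $p=q$. The rest of the core is forced as follows.

- For a core production $X\to tq$, the string $teo_q$ forces $X\to tY_q$.
- For a core production $p\to tq$ with $p\in Q$, the string $i_peteo_q$ forces some $Y_{p'}\to tY_q$, with $p\preceq p'$ and $i_{p'}to_q\in L$. If $p'\ne p$, then $p\in\{R_0,R_1\}$ and $p'=U$, whence $q=U$. No core production leads from $R_j$ to $U$, so $p'=p$.
- For a core production $q\to t$ with $t\in F\cup\{\dashv\}$, the element $q$ is maximal under $\preceq$. So $i_qet$ forces $Y_q\to t$.

Lastly, for $t\in B$ the string $te{\dashv}$ forces some $Y_p\to{\dashv}$ with $to_p\in L$. This $p$ is $R_0$ or $R_1$, so $H$ contains $G_0$ or $G_1$.

If no such $e$ exists, $H$ has at least $(N+1)|E|$ productions with a variable on the right, which is more than $G_j$ has in all. In either case, a compatible $H$ other than $G_0,G_1$ satisfies
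$$\mu(H)\ge\mu(G_j)+\log(N+1)+\log m+2.$$
No variable of $G_j$ has more than $m(N+2)$ productions, so $\eta(L_{\le n},G_j)\le\log m+\log(N+2)$. This is less than the displayed gap. Since $a\le b$, the grammar $H$ is not best. ∎

To compare the two candidates, choose $(x,y)\in\Sigma^*\times\Sigma^*$ with $\ell(x)+\ell(y)\le n-3$, with probability proportional to $\ell(x)+1$. Let $\hat y$ be $y$ with the letters of $E$ erased, and put $r_n=\mathbb E\,r(\hat y)$.

**Lemma 3b2** Let $n\ge5$. If $r_n>0.6$, then $G_0$ is the only best grammar. If $r_n<0.4$, then $G_1$ is.

**Proof** By Lemma 3b1 we need only the sign of
$$\Delta=\sum_{w\in L_{\le n}}\big(\mu(w,G_1)-\mu(w,G_0)\big).$$

Strings without $\#$ contribute zero in total. Those beginning with $i_q$, for $q$ an automaton state, have equal costs in both grammars. The others use only $X,R_0,R_1,U$. On these, exchanging $R_0$ with $R_1$, together with their letters $i,o$, is a cost-preserving bijection between the derivations in the two grammars.

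Every remaining string has the form $t\,x\,\#\,y\,t'$, and has the same derivations in both grammars. Each derivation uses one $R_j$ as a left side exactly $\ell(x)+1$ times. The variables $R_0,R_1$ have the same number $\alpha$ of core productions. The string therefore contributes
$$\log(1+1/\alpha)\,(\ell(x)+1)(2\pi-1),$$
where $\pi$ is the proportion of its derivations that use $R_1$.

For each of the $(100N)^2$ choices $t\in B$, $t'\in F$, the string is in $L$ and $\pi=r(\hat y)$. The other choices number at most
$$(100N+2)(101N)-(100N)^2\le0.02\,(100N)^2.$$
So $\Delta$ is a positive multiple of a number within $0.02$ of $2r_n-1$. ∎

### 3c. Waiting for the Best Grammar

**Theorem 3c1**

a) For every $k\ge2$ there is a finite-state language, with distinct grammars $G_0,G_1$, for which the following holds at all large orders $n$. The only best grammar is $G_1$ when the fractional part of $\log^{(k)}n$ lies in $[0,\frac14]$, and is $G_0$ when it lies in $[\frac12,\frac34]$.

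b) For every $k\ge2$ there is a finite-state language, with distinct grammars $G_0,G_1$ having $k^{O(1)}$ productions, whose only best grammar is $G_1$ for $5\le n\le\mathrm{tow}(k)$ and is $G_0$ for all sufficiently large $n$.

**Proof** Given its length, $\hat y$ is uniform. We also claim that $\log n-\log\ell(\hat y)$ is bounded in probability. Indeed, the total $\ell(x)+\ell(y)$ exceeds $n/2$ with probability tending to 1. Given that this total is $s$, each value of $\ell(y)$ has probability at most $2/(s+2)$. Each letter of $y$ then survives erasure independently with probability $2/|\Sigma|$.

For (a), apply Lemma 2c1 to $\{0,1\}^+$, with $\epsilon=0.1$ and the function $\Phi$ of Example 2c3. Strings of length exactly $s$ form at least half of the nonempty strings of length at most $s$. So for large $s$, the mean of $r$ on $\{0,1\}^s$ is within $0.2$ of $\Phi(\log^{(k)}s)$. Since $k\ge2$, the claim gives $\log^{(k)}\ell(\hat y)-\log^{(k)}n\to0$ in probability. Hence
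$$|r_n-\Phi(\log^{(k)}n)|\le0.2+o(1),$$
and Lemma 3b2 applies.

For (b), take $f,g$ from Theorem 2a3. By (2) and the tail bound, the mean of $g/f$ is at most $3+2K'k^5$ at every length up to $\mathrm{tow}(k)$. Let $M=\lceil10(3+2K'k^5)\rceil$ and
$$r=\frac g{Mf+g}.$$
The automata for $Mf$ and $g$, and hence the grammars, have size polynomial in $k$. Since $r\le g/(Mf)$, we have $r_n\le0.1$ for $5\le n\le\mathrm{tow}(k)$. On the other hand $g/f\to\infty$ in probability, so $r_n\to1$. Apply Lemma 3b2 again. ∎

### 3d. Remarks

In both parts of Theorem 3c1 the learner has the correct language from order 5 onward. All of the delay lies in choosing between two grammars that differ in one production.

The languages of Section 3 use large alphabets, and their analysis requires $a\le b$. Theorem 2c2 has neither restriction. We have not proved an upper bound on the delay. In particular, we do not know whether a single finite-state grammar can oscillate more slowly than every iterated logarithm.

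## Appendix A: Languages of Polynomial Growth

We prove Theorem 2c2(a) from two standard facts.

(i) A finite-state language of polynomial growth is a finite disjoint union of families
$$y(x)=u_0v_1^{x_1}u_1\cdots v_d^{x_d}u_d,\qquad x\in\mathbb N^d,$$
with each $v_i$ nonempty and $x\mapsto y(x)$ injective. This holds because the simple cycles of its trim deterministic automaton are disjoint [Szilard et al. 92].

(ii) For a nonnegative real square matrix $M$ there is an integer $p\ge1$ such that each entry of $M^{px}$ is eventually zero or is asymptotic to $cx^j\lambda^x$, with $c,\lambda>0$ and $j\in\mathbb N$ [Berstel and Reutenauer 11, Chapter 8].

Let $f(x)$ be the number of derivations of $y(x)$ and $F(x)$ their total cost. Both are computed by automata with nonnegative real weights. For $F$, mark one production and weight it by its cost. After splitting the $x_i$ into residue classes, (ii) shows that as $\min x_i\to\infty$, each of $f,F$ is either eventually zero or asymptotic to a finite sum
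$$\sum_\theta P_\theta(x)\exp(\theta\cdot x),$$
where the polynomials $P_\theta$ have positive coefficients.

Put $x=\lfloor n\xi\rfloor$. Suppose that $\xi$ has positive coordinates and avoids the hyperplanes $(\theta-\theta')\cdot\xi=0$ for distinct exponents occurring in either sum. One term then dominates each nonempty sum. So $F(x)/(nf(x))$ is eventually zero, or is asymptotic to a constant times an integer power of $n$ times $\exp((\theta'-\theta)\cdot x)$. It therefore has a limit in $[0,\infty]$. The limit is finite because production costs are bounded.

Write the sum over a family as an integral in $\xi$. Bounded convergence shows that
$$n^{-d-1}\sum_{\ell(y(x))\le n}\mu(y(x),G)$$
has a limit. For $d\ge1$, the corresponding sum of lengths has a positive limit. Only the families of largest $d$ matter, so $\eta(L_{\le n},G)$ converges. Strings of length exactly $n$ contribute $o(n^{d+1})$ to both sums, so all initial samples give the same limit. ∎
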